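# Beating One Half for Tokenization with Substring-Closed Candidates and No Token Reuse within Words

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition cover tokenization selects $k$ tokens from a candidate set so as to maximize the number of symbols saved on a corpus. The best published guarantee over unbounded alphabets is $0.3287$. The two standard routes to a better one, comparison with weighted maximum coverage and independent rounding of a linear program, both stop at $1/2$. In this work, we pass $1/2$ under two restrictions: the candidate set is closed under taking substrings, and the benchmark credits each token at most once per word. The benchmark equals the true optimum whenever some optimal tokenization uses no token twice in one word. Our randomized polynomial-time algorithm BundleTok saves at least $1/2+10^{-8}$ times this benchmark in expectation. It replaces nearly identical sampled tokens by a common substring and spends the freed vocabulary entries on a higher sampling rate. The margin is very small, and we do not reach the ratio $1-1/e$ of maximum coverage.

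## 1 Introduction

A tokenizer is largely determined by its vocabulary, and a natural way to choose one is to minimize the length of the tokenized corpus. Lim, Tan, Choo and Lauw [LTCL25] cast this choice as a covering problem. A token covers the adjacent pairs of symbols inside it, and the tokens used in a word may not overlap. Dropping the second requirement gives weighted maximum coverage (WMC), which has a $(1-1/e)$-approximation. They observed that their algorithm GreedTok comes close to this ratio on real corpora and left its worst-case guarantee open.

We now know that GreedTok guarantees $0.3287$ and cannot guarantee more than $0.33862$ [BXB26]. The remaining question is how much of the gap to $1-1/e$ is forced by the ban on overlaps.

If tokens are treated as arbitrary intervals that are sampled independently, the natural limit is $1/2$. However, tokens are strings. Two tokens that conflict on most of their length share a long substring, and this substring is itself an admissible token. We show that this fact suffices to pass $1/2$.

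**Contributions.** All our guarantees concern the number of symbols saved.

**C1. A ratio above one half.** For substring-closed candidate sets, we give a randomized polynomial-time algorithm whose expected saving is at least $1/2+10^{-8}$ times the best saving obtainable when each token is credited at most once per word (Theorem 1). On repeat-free corpora, defined in Section 2, this is a $(1/2+10^{-8})$-approximation of the true optimum.

**C2. A rounding scheme that changes the tokens.** Our rounding may output strings to which the linear program gives no weight. It reads only the fractional vocabulary, and its guarantee holds for each word separately (Theorem 2). In contrast, neither independent rounding nor a comparison with WMC can pass $1/2$, even on one word of distinct symbols with a cap on token length (Proposition 3).

**C3. A dichotomy for fractional tokenizations.** Fractional mass on nearly identical tokens can be sampled at a discount. We show that the remaining mass is spread over many length scales, where conflicts cost less than the factor $1/2$ allows for. One inequality collects both gains (Lemma 8).

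**Related work.** Tokenization is NP-hard [LTCL25, WBP25]. The closest work to ours is [BXB26], which analyzes GreedTok and also proves APX-hardness of the savings objective. That analysis credits GreedTok with substrings of optimal tokens, so it too uses substring closure. Ion et al. [IMMP26] obtain the ratios $(1-1/e)/2$ and $(1-e^{-3})/3$ with other greedy rules. They also give an approximation scheme for every fixed alphabet, so our result is of interest when the alphabet is part of the input. Kozma and Voderholzer [KV24] give a $1/2$-approximation for the different problem of optimal pair encoding. The number of remaining tokens, as opposed to the number saved, cannot be approximated within any constant unless P = NP [KWKP26, BHPV26].

Our linear program is a variant of the relaxation of Tempus et al. [TWS+26]. We do not claim the factor $1/2$ itself as a contribution. The left-to-right argument behind it is familiar from prophet inequalities and the allocation of reusable resources [Ala14, DSSX18, RST20]. Grouping fractional mass around a common center is borrowed from facility location and $k$-median [STA97, CL12]. What is new here is the exchange of colliding tokens for a common substring, and the proof that the resulting scheme gains on every fractional solution.

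**Outline of paper.** Section 2 states the problem and our results. Section 3 shows where the standard approaches stop. We describe BundleTok in Section 4, analyze it in Section 5, and discuss its limits in Section 6.

**Notation.** Sets of strings are bold. The *weight* of a string $T$ is $w(T)=|T|-1$, the number of symbols that one use of it saves. An *occurrence* of $T$ in a word is an interval $I=[a,b]$ of positions that spells $T$, and $w(I)=b-a$. We write $z^+=\max(z,0)$.

## 2 The cover objective and a linear relaxation

A corpus is a finite set $\mathbf W$ of words with counts $c_W$. For a set $\mathbf S$ of strings, let $\mathrm{cover}(W,\mathbf S)$ be the largest total weight of pairwise disjoint occurrences in $W$ of strings from $\mathbf S$. Single symbols are always available as tokens, so $W$ can be written with $|W|-\mathrm{cover}(W,\mathbf S)$ tokens.

**Problem 1** (Tok [LTCL25]). Given a corpus, a set $\mathbf T$ of candidate strings of length at least two, and a budget $1\le k\le|\mathbf T|$, find $\mathbf S\subseteq\mathbf T$ with $|\mathbf S|\le k$ that maximizes
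$$f(\mathbf S)=\sum_{W\in\mathbf W}c_W\,\mathrm{cover}(W,\mathbf S).$$
We write $\mathrm{OPT}$ for the maximum.

We call $\mathbf T$ *closed* if every substring of length at least two of a candidate is a candidate. The set of all substrings of the corpus, which GreedTok uses, is closed. It remains closed if one caps the token length or requires a minimum number of occurrences.

Let $\mathrm{OPT}^\circ$ be defined like $\mathrm{OPT}$, except that the occurrences chosen within one word must spell distinct strings. A token may still be used in any number of words. We call a corpus *repeat-free* if no word contains two disjoint copies of the same two-symbol string. On such a corpus $\mathrm{OPT}^\circ=\mathrm{OPT}$.

**Theorem 1.** *There is a randomized polynomial-time algorithm that, given any corpus, a closed candidate set $\mathbf T$ and a budget $k$, returns $\mathbf S\subseteq\mathbf T$ with $|\mathbf S|\le k$ and*
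$$\mathbb E f(\mathbf S)\ \ge\ \left(\tfrac12+10^{-8}\right)\mathrm{OPT}^\circ .$$
*In particular, it is a $(1/2+10^{-8})$-approximation for Tok with closed candidates on repeat-free corpora.*

More generally, suppose that second and later uses of a token within a word account for a fraction $\rho$ of the savings of some optimal solution. Then $\mathrm{OPT}^\circ\ge(1-\rho)\mathrm{OPT}$, and the ratio is at least $(1-\rho)(1/2+10^{-8})$.

**The relaxation.** A *fractional vocabulary* is a vector $x\in\mathbb R_{\ge0}^{\mathbf T}$. A *fractional tokenization* of a word $W$ under $x$ gives each occurrence $I$ of a candidate a mass $y_I\ge0$, subject to
$$\sum_{I\text{ spelling }T}y_I\le x_T\qquad\text{for each }T\in\mathbf T,\tag{1}$$
$$\sum_{I\ni p}y_I\le 1\qquad\text{for each position }p.\tag{2}$$
Its value is $\Lambda=\sum_I y_Iw(I)$.

Our linear program chooses $x$ with $\sum_Tx_T\le k$, together with a fractional tokenization of each word. It maximizes the sum of their values weighted by the counts. The program has polynomial size. A solution attaining $\mathrm{OPT}^\circ$ gives a feasible $0/1$ point, so the optimum is at least $\mathrm{OPT}^\circ$.

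**Theorem 2.** *Let $\mathbf T$ be closed and let $x$ be a fractional vocabulary. The algorithm BundleTok of Section 4 reads only $\mathbf T$ and $x$, and returns a random set $\mathbf S\subseteq\mathbf T$ with $\mathbb E|\mathbf S|\le\sum_Tx_T$. For every word $W$ and every fractional tokenization of $W$ under $x$ of value $\Lambda$,*
$$\mathbb E\,\mathrm{cover}(W,\mathbf S)\ \ge\ \left(\tfrac12+1.8\cdot10^{-8}\right)\Lambda .$$

## 3 The standard approaches stop at one half

The WMC relaxation credits every adjacent pair of symbols that lies in some occurrence of a chosen token, whether or not the occurrences overlap. *Independent rounding* keeps each candidate $T$ independently with probability $x_T$.

**Proposition 3.** *The following hold for corpora consisting of one word with distinct symbols and for closed candidate sets.*

1. *The optimum of Tok can be exactly half the optimum of WMC.*
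2. *For every $\varepsilon>0$, there is an optimal solution of the linear program on which independent rounding saves at most $(1/2+\varepsilon)\mathrm{OPT}$ in expectation.*

*Proof.* For the first part, take a word of odd length $n\ge3$, let the candidates be its substrings of length two, and let $k=n-1$. WMC covers all $n-1$ pairs, while Tok covers $(n-1)/2$.

For the second part, take a word of length $kL+L-1$ and let the candidates be its substrings of lengths $2,\dots,L$. Each candidate occurs once, so both $\mathrm{OPT}$ and the optimum of the linear program equal $k(L-1)$. Giving mass $1/L$ to each of the $kL$ substrings of length $L$ is feasible and attains this value.

After independent rounding, all sampled tokens have the same length. It is therefore optimal to repeatedly take the leftmost one that still fits. Consecutive starting positions differ by $L$ plus a geometric variable of mean $L-1$. By the renewal theorem, the expected saving divided by $k(L-1)$ tends to $L/(2L-1)$ as $k\to\infty$. Taking $L$ large finishes the proof. ∎

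## 4 BundleTok: Our rounding algorithm

**Challenges in passing one half.** In the second example of Proposition 3, the sample wastes entries on tokens that are slight shifts of one another. One could shorten all tokens in advance so that such shifts coincide, but this loses value on every use. We instead shorten tokens only when two similar ones are actually sampled, which is also when a vocabulary entry is freed.

### 4.1 Bundling and sampling

Fix the constants
$$\tau=\tfrac1{17},\qquad\eta=6\cdot10^{-7},\qquad t=1+\tfrac\eta2 .$$
A candidate $C$ is a *core* of $T$ if $C$ is a substring of $T$ and $w(C)\ge(1-\tau)w(T)$. Every candidate is a core of itself.

**Algorithm 1** (BundleTok). The input is a fractional vocabulary $x$.

1. Set $r_T=x_T$ for all $T$.
2. While some candidate $C$ satisfies $\sum_{T:\,C\text{ is a core of }T}r_T\ge\eta$:
   - choose amounts $0\le\xi_T\le r_T$, supported on the tokens that have $C$ as a core, with $\sum_T\xi_T=\eta$;
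   - record the *bundle* $(C,\xi)$ and subtract $\xi$ from $r$.
3. For each bundle $(C,\xi)$ and each $T$, draw a Poisson number of *points* labeled $T$, with mean $t\xi_T$. For each $T$, also draw a Poisson number of *loose points* labeled $T$, with mean $r_T$. All draws are independent.
4. Return the set $\mathbf S$ that contains:
   - the label of every loose point;
   - for each bundle with exactly one point, the label of that point;
   - for each bundle with at least two points, its core $C$.

There are at most $\sum_Tx_T/\eta$ bundles. From now on, $r$ denotes the remainder after Step 2. It satisfies
$$\sum_{T:\,C\text{ is a core of }T}r_T<\eta\qquad\text{for every candidate }C.\tag{3}$$

**Example 1.** The tokens *internationalizatio* and *nternationalization* have weight $18$, and *nternationalizatio* is a core of both. If they lie in a bundle with this core and both are sampled, only the core enters the vocabulary. Any word that would have used one of the two can use the core and lose one symbol of savings. The two tokens need not occur together in the corpus.

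### 4.2 The higher sampling rate is free

**Lemma 4.** *We have $|\mathbf S|\le Z$, where $Z$ is a sum of independent Bernoulli variables with $\mathbb EZ\le\sum_Tx_T$.*

*Proof.* A bundle contributes one token if it has a point, and none otherwise. Since $t\eta=\eta+\eta^2/2\le-\ln(1-\eta)$, it has a point with probability $1-e^{-t\eta}\le\eta$. A token $T$ has a loose point with probability at most $r_T$. These events are independent, and the bounds sum to $\sum_Tx_T$. ∎

## 5 Analysis of BundleTok

Throughout Sections 5.1 to 5.3, fix a word $W$ and a fractional tokenization $y$ of $W$ under $x$, of value $\Lambda>0$. We first bound what could be saved if every sampled label were kept. We then subtract the cost of passing to cores.

### 5.1 A left-to-right inequality

**Construction.** Give every point an independent uniform mark in $[0,1]$. By (1), we can assign to the occurrences $I$ of each token $T$ with $x_T>0$ pairwise disjoint subintervals of $[0,1]$, of lengths $y_I/x_T$.

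The mass $x_T$ is divided into *parts*: its amounts $\xi_T$ in the various bundles, and the loose remainder $r_T$. An *item* $i$ is a pair consisting of an occurrence $I$ of a token $T$ and a part of $x_T$. It has:

- the interval $[a_i,b_i]=I$ and the weight $w_i=b_i-a_i$;
- the mass $y_i$, equal to $y_I/x_T$ times the size of the part;
- the rate $t_i=t$ if the part is in a bundle, and $t_i=1$ if it is loose.

We call the item *bundled* or *loose* accordingly. It is *active* if its part has a point whose mark lies in the subinterval assigned to $I$.

By Poisson splitting, the items are active independently, item $i$ with probability $1-e^{-t_iy_i}$. The masses of the items on an occurrence $I$ sum to $y_I$, so (2) also holds for items. For a set $G$ of items, put $\Lambda(G)=\sum_{i\in G}y_iw_i$.

Order the items by right endpoint, breaking ties arbitrarily. Let $F_i$ be the largest total weight of disjoint active items among the first $i$, with $F_0=0$. Define
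$$\Delta_i=F_i-F_{i-1},\qquad v_i=\mathbb E\Delta_i,\qquad v(G)=\sum_{i\in G}v_i,\qquad V=\sum_iv_i.$$
Thus $V$ is the expected weight of a best disjoint family of active items. Finally, define the *charge* of item $j$ as
$$q_j=\sum_{i:\ b_j\in[a_i,b_i]}y_i\,\mathbb E\min(\Delta_j,w_i).$$
By (2), we have $q_j\le v_j$.

**Lemma 5.** *For every set $G$ of items,*
$$\sum_{i\in G}\frac{v_i}{t_i}\ \ge\ \Lambda(G)-\sum_jq_j .$$
*In particular, $v(G)\ge\Lambda(G)-V$.*

*Proof.* The earlier items that are disjoint from $i$ are those with $b_j<a_i$, and they form an initial segment of the order. Hence $\Delta_i=R_i$ if $i$ is active and $\Delta_i=0$ otherwise, where
$$R_i=\Big(w_i-\sum_{j<i:\ b_j\ge a_i}\Delta_j\Big)^+ .$$
The variable $R_i$ depends only on earlier items. Writing $\lambda=t_iy_i$, we obtain $v_i=(1-e^{-\lambda})\,\mathbb ER_i$ and $\mathbb E[R_i-\Delta_i]=e^{-\lambda}\,\mathbb ER_i$. Therefore
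$$v_i=(e^{\lambda}-1)\,\mathbb E[R_i-\Delta_i]\ \ge\ t_iy_i\,\mathbb E[R_i-\Delta_i].$$
Moreover,
$$R_i-\Delta_i\ \ge\ \Big(w_i-\sum_{j:\ b_j\in[a_i,b_i]}\Delta_j\Big)^+\ \ge\ w_i-\sum_{j:\ b_j\in[a_i,b_i]}\min(\Delta_j,w_i).$$
Take expectations, multiply by $y_i$, and sum over $i\in G$. This gives the first claim. The second follows from $t_i\ge1$ and $q_j\le v_j$. ∎

Taking $G$ to be the set of all items gives $V\ge\Lambda/2$. There are two ways to improve on this: a bundled item has $t_i>1$, and a loose item may have $q_j<v_j$. We show next that most of the value belongs to items for which one of these improvements is available.

### 5.2 Loose items are spread over many scales

**Lemma 6.** *For every position $p$ and every $\ell>0$, the loose items that contain $p$ and have weight at most $\ell$ satisfy $\sum_j y_jw_j\le5180\,\eta\ell$.*

*Proof.* First consider only the loose items that contain $p$ and have weight in $(\ell/2,\ell]$. Let $g=\lfloor\tau\ell/4\rfloor+1$, so that $\ell/g<68$. Shrink each item to
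$$K_j=\big[\,g\lceil a_j/g\rceil,\ g\lfloor b_j/g\rfloor\,\big].$$
The weight drops by at most $2(g-1)\le\tau\ell/2<\tau w_j$. Hence $K_j$ has positive weight, and the string it spells is a candidate because $\mathbf T$ is closed. This string is a core of the token of $j$. By (1) and (3), the loose items that shrink to any one interval have total mass less than $\eta$.

We now count the possible intervals $K_j$. Since $a_j\in[p-\ell,p]$, the left endpoint takes at most $\ell/g+2<70$ values. The weight of $K_j$ is a multiple of $g$ in $((1-\tau)\ell/2,\ell]$, so it takes at most $(1+\tau)\ell/(2g)+1<37$ values. The items under consideration therefore have mass at most $2590\,\eta$, and they contribute at most $2590\,\eta\ell$.

Summing this bound over $\ell,\ell/2,\ell/4,\dots$ proves the lemma. ∎

Put $\gamma=1-1/t=\eta/(2+\eta)$. For a loose item $j$, let
$$m_j=\sum\big\{\,y_i:\ b_j\in[a_i,b_i],\ w_i>w_j/4\,\big\}.$$
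This is the mass over the right end of $j$ that comes from items not much shorter than $j$. We call $j$ *exposed* if $m_j\le1-\gamma$, and *hidden* otherwise. Let $B$, $E$ and $H$ denote the sets of bundled, exposed and hidden items. They partition the items.

**Lemma 7.** $\Lambda(H)\le\Lambda/6$.

*Proof.* By the definition of a hidden item,
$$(1-\gamma)\Lambda(H)\ \le\ \sum_{j\in H}y_jw_jm_j=\sum_{(j,i)}y_jy_iw_j,\tag{4}$$
where the last sum is over pairs with $j\in H$, $b_j\in[a_i,b_i]$ and $w_i>w_j/4$. We split these pairs in two.

**Pairs with $a_j\le a_i$.** Here $j$ contains the position $a_i$ and has weight less than $4w_i$. Apply Lemma 6 for each $i$, with $p=a_i$ and $\ell=4w_i$. These pairs contribute at most
$$\sum_iy_i\cdot5180\,\eta\cdot4w_i=20720\,\eta\Lambda .$$

**Pairs with $a_i<a_j$.** Here the interval of $i$ contains that of $j$. For an adjacent pair $u=(p,p+1)$ of positions, let $s_u$ be the mass of all items containing $u$, and let $h_u$ be the mass of the hidden ones. Then
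$$h_u\le s_u\le1,\qquad\sum_us_u=\Lambda,\qquad\sum_uh_u=\Lambda(H).$$

Distribute the term $y_jy_iw_j$ equally over the $w_j$ adjacent pairs inside $j$. The condition $a_i<a_j$ holds for at most one ordering of any two hidden items, and never for $i=j$. So a pair $u$ with $s_u>0$ receives at most
$$h_u(s_u-h_u)+\frac{h_u^2}{2}\ =\ s_u\Big(h_u-\frac{h_u^2}{2s_u}\Big)\ \le\ h_u-\frac{h_u^2}{2s_u}.$$
By the Cauchy–Schwarz inequality, $\sum_uh_u^2/s_u\ge\Lambda(H)^2/\Lambda$. These pairs $(j,i)$ therefore contribute at most $\Lambda(H)-\Lambda(H)^2/(2\Lambda)$.

**Combining the cases.** Substituting both bounds into (4) gives
$$\frac{\Lambda(H)^2}{2\Lambda}\ \le\ \gamma\Lambda(H)+20720\,\eta\Lambda\ \le\ 0.0125\,\Lambda\ <\ \frac{\Lambda}{72}.$$
Hence $\Lambda(H)\le\Lambda/6$. ∎

### 5.3 Gains and losses

Put $\kappa=\gamma/(2+\gamma)=\eta/(4+3\eta)$.

**Lemma 8.** $\displaystyle V\ \ge\ \frac\Lambda2+\kappa\Big(\Lambda(B)+\frac34\Lambda(E)-\frac\Lambda2\Big).$

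*Proof.* Let $j$ be exposed, and put $\mu_j=\mathbb E\min(\Delta_j,w_j/4)$. Clearly $\mu_j\le v_j$. Since $j$ is loose, it is active with probability at most $y_j$, so also $\mu_j\le y_jw_j/4$.

In the sum defining $q_j$, the items heavier than $w_j/4$ have mass $m_j$. The others have mass at most $1-m_j$. Hence
$$q_j\ \le\ m_jv_j+(1-m_j)\mu_j\ \le\ v_j-\gamma(v_j-\mu_j)\ \le\ v_j-\gamma\Big(v_j-\frac{y_jw_j}4\Big).$$

Apply Lemma 5 to the set of all items. Its left side equals $V-\gamma v(B)$. Using the bound above for exposed items and $q_j\le v_j$ for the rest, we get
$$V-\gamma v(B)\ \ge\ \Lambda-V+\gamma\Big(v(E)-\frac{\Lambda(E)}4\Big).$$
A second application of Lemma 5 gives $v(B)+v(E)\ge\Lambda(B)+\Lambda(E)-V$. Together these yield
$$(2+\gamma)V\ \ge\ \Lambda+\gamma\Big(\Lambda(B)+\frac34\Lambda(E)\Big).$$
Dividing by $2+\gamma$ proves the lemma. ∎

**Lemma 9.** $\displaystyle\mathbb E\,\mathrm{cover}(W,\mathbf S)\ \ge\ V-\frac\kappa4\Lambda(B).$

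*Proof.* Take a maximum-weight disjoint family of active items, and let $i$ be one of its members. If $i$ is loose, or if its bundle has exactly one point, then its token is in $\mathbf S$. Otherwise the core of its bundle is in $\mathbf S$, and we replace $i$ by an occurrence of this core inside $[a_i,b_i]$. This preserves disjointness and loses weight at most $\tau w_i$.

Item $i$ can be replaced only if its bundle contains a point that activates $i$ and a second point. The expected number of such ordered pairs of Poisson points is $(ty_i)(t\eta)$. The total expected loss is thus at most $\tau t^2\eta\,\Lambda(B)$. Finally, $\tau t^2\eta\le\kappa/4$, because $t^2(4+3\eta)\le17/4$. ∎

*Proof of Theorem 2.* Lemma 4 bounds the size of $\mathbf S$. By Lemmas 8 and 9,
$$\mathbb E\,\mathrm{cover}(W,\mathbf S)\ \ge\ \frac\Lambda2+\kappa\Big(\frac34\big(\Lambda(B)+\Lambda(E)\big)-\frac\Lambda2\Big).$$
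Lemma 7 gives $\Lambda(B)+\Lambda(E)\ge5\Lambda/6$. The right side is therefore at least $(1/2+\kappa/8)\Lambda$, and $\kappa/8>1.8\cdot10^{-8}$. ∎

### 5.4 Meeting the budget exactly

*Proof of Theorem 1.* Let $\varepsilon=5\cdot10^{-9}$. Choose an absolute constant $k_0\ge2/\varepsilon$ such that $ke^{-\varepsilon^2k/12}\le\varepsilon$ for all $k\ge k_0$. If $k<k_0$, we find an optimal vocabulary by enumeration.

Otherwise, solve the linear program and run BundleTok on its fractional vocabulary. Summing Theorem 2 over the words gives
$$\mathbb Ef(\mathbf S)\ \ge\ \left(\tfrac12+1.8\cdot10^{-8}\right)\mathrm{OPT}^\circ.\tag{5}$$

Compute an optimal family of occurrences from $\mathbf S$ in each word by dynamic programming. Let $\mathbf S'$ consist of the $\min(k,|\mathbf S|)$ tokens that contribute most to $f(\mathbf S)$ in these families. Let $f_1$ be the largest saving of any single candidate. We return $\mathbf S'$ or the best single candidate, whichever saves more, and we call this saving $A$.

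Let $Z$ be the variable of Lemma 4. If $Z\le(1+\varepsilon)k$, then $f(\mathbf S)\le(1+\varepsilon)f(\mathbf S')$. In every case $f(\mathbf S)\le Zf_1$, because no token contributes more than it would save alone.

Write $Z=\sum_jZ_j$ as a sum of independent Bernoulli variables, and let $u=(1+\varepsilon)k$. Since $\mathbb EZ\le k$ and $u-1\ge(1+\varepsilon/2)k$, the Chernoff bound gives
$$\mathbb E\big[Z\,\mathbf 1_{Z>u}\big]=\sum_j\mathbb EZ_j\cdot\Pr[Z-Z_j>u-1]\ \le\ k\Pr\big[Z>(1+\varepsilon/2)k\big]\ \le\ ke^{-\varepsilon^2k/12}\ \le\ \varepsilon .$$
Hence
$$\mathbb Ef(\mathbf S)\ \le\ (1+\varepsilon)\,\mathbb Ef(\mathbf S')+\varepsilon f_1\ \le\ (1+2\varepsilon)\,\mathbb EA .$$
With (5), this gives $\mathbb EA\ge(1/2+1.2\cdot10^{-8})\,\mathrm{OPT}^\circ$.

It remains to sample with finitely many random bits. We can draw $\mathbf S$ in polynomial time to within total variation distance $10^{-9}/k$. Since $A\le\mathrm{OPT}\le kf_1$ and $A\ge f_1$, this lowers $\mathbb EA$ by a relative amount of at most $10^{-9}$. The stated ratio follows. ∎

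## 6 Conclusion

We showed that $1/2$ is not the approximation threshold of Tok when the candidate set is closed under substrings and the benchmark uses no token twice in a word. The proof relies on the fact that heavily overlapping tokens share a substring that can stand in for both. Neither the coverage relaxation nor independent rounding makes use of this.

**Computational feasibility.** The algorithm is polynomial but not practical. The constant $k_0$ in Section 5.4 is enormous. It is needed only to enforce the budget exactly. If a vocabulary of expected size at most $k$ is acceptable, one linear program and one run of Algorithm 1 suffice.

**Future extensions.** The main open problem is whether closed candidate sets admit the ratio $1-1/e$. Algorithm 1 only merges tokens that agree on at least $16/17$ of their weight. A substantially better ratio seems to require handling partial overlaps as well. A larger vocabulary already reaches $1-1/e$ against $\mathrm{OPT}^\circ$, for any candidate set. Skip the bundling and sample every token at rate $\beta\ge1$. The proof of Lemma 5 then gives $V\ge\beta\Lambda/(1+\beta)$, so $(e-1)k$ tokens in expectation suffice.

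**Limitations.** Our result falls short of both $1-1/e$ and the ratio $0.9(1-1/e)$ observed in [LTCL25]. We have not optimized the margin $10^{-8}$. The restriction to $\mathrm{OPT}^\circ$ is essential to our proof: constraint (1) is what makes different occurrences of a token behave independently in Lemma 5. We do not know whether $1/2$ can be passed against $\mathrm{OPT}$ on long documents whose optimal tokenizations reuse tokens heavily. Finally, a multiplicative guarantee on the symbols saved does not imply one on the number of tokens that remain.
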